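\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tow}{tow}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title[Kolmogorov--Arnold in the unit cube]{Kolmogorov--Arnold in the unit cube:\\ bounded translations cost $\log^* n$ layers}
\author{Claude}
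\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kolmogorov--Arnold networks whose hidden layers take values in the unit cube, and in which an adversary shifts every hidden neuron by an unknown amount of at most $C<\frac14$.
The widths and the continuous univariate functions are otherwise unrestricted.
We prove that a continuous function can be approximated to any accuracy by such networks with $L$ hidden layers if and only if it is a sum of functions of at most $d_L$ variables, where $d_L$ depends only on $L$ and $C$.
We find $d_1$ exactly. For $L\geq2$ we show that $d_L$ is a tower of $L-1$ exponentials, and we determine its top exponent up to an absolute constant factor.
Consequently, the depth needed for universal approximation in $n$ variables is $\max\{\log^*n-\log^*\frac1C,\,0\}+O(1)$.
Thus an arbitrarily weak adversary turns the single hidden layer of the Kolmogorov--Arnold theorem into an infinite strict depth hierarchy, valid at unlimited width.
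\end{abstract}

\maketitle

\section{History and introduction}

In its continuous reading, Hilbert's 13th problem asks for a function of three variables that cannot be assembled from functions of two variables \cite{Morris}.
Kolmogorov and Arnold \cite{Kolmogorov56,Arnold57,Kolmogorov57} showed that there is none.
By their representation theorem (KART; Theorem~\ref{t:kar} below), univariate functions and addition produce every continuous function on a cube, and one hidden layer of sums is enough in every dimension.
Hecht-Nielsen \cite{HechtNielsen} read KART as a statement about neural networks, and its practical meaning has been debated ever since \cite{GirosiPoggio,Kurkova}.
Stacking several layers of the same form gives the Kolmogorov--Arnold Networks (KANs) of \cite{KAN}.

Dzhenzher and Freedman \cite{DF} asked what remains of KART when an adversary tampers with the hidden layer.
They treated countable families of homeomorphisms, with the ``outer'' function chosen after the attack is revealed; see \cite{Dzh-disc} for discontinuous targets.
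Dzhenzher \cite{Dzh} then considered attacks that are \emph{not} revealed, namely translations of the hidden layer by at most $C$ in each coordinate, and obtained an approximate representation that withstands all of them at once.
Random translations are studied in \cite{Dzh-random}.

The construction in \cite{Dzh} spreads the values of the ``inner'' functions far apart, so they leave the unit cube in which they lie in KART and in \cite{DF}.
This trade-off is pointed out in \cite{Dzh}, and it is our starting point.
Only the ratio of the translation to the range of a neuron matters, so enlarging the range amounts to weakening the adversary.
We therefore fix both quantities and ask \emph{which functions can still be computed to arbitrary accuracy, and with how many layers.}

We answer this question for every depth.
The functions that survive with $L$ hidden layers are exactly the sums of functions of $d_L$ variables, and $d_L$ grows like a tower of exponentials.
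So no fixed depth is universal in all dimensions, however small $C$ is.
On the other hand, for fixed $C<\frac14$ the depth needed in dimension $n$ is just $\log^*n+O(1)$, where $\log^*$ is the iterated logarithm.

We state the results in Section~\ref{s:defs} and prove them in Sections~\ref{s:lower}--\ref{s:depth}.
In Section~\ref{s:discuss} we comment on the hypotheses and on related work, and in Section~\ref{s:concl} we list what is left open.

\section{Background and main results}\label{s:defs}

We write $[n]=\{1,\ldots,n\}$, $\abs{\cdot}_\infty$ for the max-norm, $\norm{\cdot}$ for the sup-norm, and $\osc\phi=\sup\phi-\inf\phi$.
The modulus of continuity of $f$ in the max-norm is denoted by $\omega_f$.
Logarithms are binary.
The first two theorems are quoted for comparison and are not used in the proofs.

\begin{theorem}[Kolmogorov, Arnold; 1956--57]\label{t:kar}
For each $n>1$ there are ``inner'' continuous functions $\phi_{j,i}\colon[0,1]\to[0,1]$ such that \\
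every ``target'' continuous function $f\colon[0,1]^n\to\R$ can be written as
\[
f(x)=\sum_{i=1}^{2n+1}g_i\Bigl(\sum_{j=1}^n\phi_{j,i}(x_j)\Bigr)
\]
with ``outer'' continuous functions $g_i\colon\R\to\R$.
\end{theorem}

\begin{theorem}[Dzhenzher \cite{Dzh}; 2026]\label{t:dzh}
Given $m>n>1$, $C>0$ and $0<\gamma<\frac1m$, \\
there are ``inner'' piecewise linear functions $\phi_{j,i}\colon[0,1]\to\R$ such that \\
every ``target'' continuous function $f\colon[0,1]^n\to\R$ has an ``outer'' Lipschitz function $g$ with
\[
\Bigl|f(x)-\sum_{i=1}^m g\Bigl(\sum_{j=1}^n\phi_{j,i}(x_j)+t_i\Bigr)\Bigr|\leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm f
\]
for all $x\in[0,1]^n$ and $t\in[-C,C]^m$.
\end{theorem}

In the proof of Theorem~\ref{t:dzh}, each inner sum runs over a segment of length of order at least $C(\gamma m)^{-n}$.
After rescaling to the unit cube, the tolerated translation therefore tends to zero together with the error.
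The following definitions keep it fixed.

A \emph{layer} is a map
\[
\Phi\colon\R^m\to[0,1]^{m'},\qquad \Phi_i(y)=\sum_{j=1}^m\phi_{j,i}(y_j),
\]
where the ``inner'' functions $\phi_{j,i}\colon\R\to\R$ are continuous.
Since the variables are separated,
\begin{equation}\label{e:osc}
\sum_{j=1}^m\osc\phi_{j,i}=\osc\Phi_i\leq1 .
\end{equation}
A \emph{network of depth $L$} consists of layers $\Phi^l\colon\R^{m_{l-1}}\to[0,1]^{m_l}$, $l\in[L]$, and of ``outer'' continuous functions $g_1,\ldots,g_{m_L}\colon\R\to\R$.
Here $m_0=n$, and the widths $m_1,\ldots,m_L$ are arbitrary.
For an input $x\in[0,1]^n$ and an ``adversarial'' translation $t=(t^1,\ldots,t^L)$, $t^l\in\R^{m_l}$, its output $F(x,t)$ is given by
\[
y^0:=x,\qquad y^l:=\Phi^l(y^{l-1})+t^l,\qquad F(x,t):=\sum_{i=1}^{m_L}g_i(y^L_i).
\]

Fix $C>0$. The \emph{error} of the network on a function $f$ is the supremum of $\abs{f(x)-F(x,t)}$ over all $x\in[0,1]^n$ and all $t$ with $\abs t_\infty\leq C$.
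A continuous function $f$ is \emph{stable at depth $L$} if there are networks of depth $L$ with arbitrarily small error on $f$.
The \emph{order} of $f$ is the least $d$ such that $f$ is a finite sum of continuous functions, each depending on at most $d$ of the variables.

Put $\tow_0(z):=z$ and $\tow_{r+1}(z):=2^{\tow_r(z)}$.
Let $\log^*z$ be the least $r\geq0$ such that $\tow_r(1)\geq z$.

\begin{theorem}\label{t:main}
Let $0<C<\frac14$, and let $k\geq2$ be the largest integer with $2Ck<1$. \\
There exist integers $d_1<d_2<\ldots$, depending only on $C$, such that \\
for any $n,L\geq1$ and any ``target'' continuous function $f\colon[0,1]^n\to\R$,
\[
f\text{ is stable at depth }L\quad\Longleftrightarrow\quad\text{the order of $f$ is at most }d_L .
\]
These integers satisfy $d_1=k$ and $d_{L+1}\geq k+k^2+\ldots+k^{d_L}$, and
\[
\tow_{L-1}(k\log k)\leq d_L\leq\tow_{L-1}(400\,k\log k)\qquad\text{for}\quad L\geq2 .
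\]
\end{theorem}

This yields the following counterpart of KART, in which the ``inner'' functions are again chosen before the target.

\begin{theorem}\label{t:depth}
Let $n\geq1$ and $0<C<\frac14$. There exists an integer $L(n,C)\geq1$ with
\[
\Bigl|L(n,C)-\max\Bigl\{\log^*n-\log^*\frac1C,\ 0\Bigr\}\Bigr|\leq4
\]
and with the following properties.
\begin{enumerate}
\item[(a)] If $L\geq L(n,C)$ and $\gamma>0$, then there exist fixed layers $\Phi^1,\ldots,\Phi^L$ such that \\
for any ``target'' continuous function $f\colon[0,1]^n\to\R$ \\
there exist ``outer'' functions for which the error on $f$ is at most $2\omega_f(\gamma)$.
\item[(b)] If $1\leq L<L(n,C)$, then every network of depth $L$ has error at least $\kappa$ on the product $x_1\cdots x_n$, where $\kappa>0$ depends only on $L$ and $C$.
\end{enumerate}
\end{theorem}

For example, every $C<\frac14$ gives $d_2\geq6$, $d_3\geq126$ and $d_4\geq2^{127}-2$.

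\section{Proof of Theorem~\ref{t:main}: the classification and the lower bound}\label{s:lower}

Define $d_L$ as the supremum of those $N\geq0$ for which the product $x_1\cdots x_N$ is stable at depth $L$.
Its finiteness is proved in Section~\ref{s:upper}.

\begin{lemma}\label{l:closure}
The functions on $[0,1]^n$ that are stable at depth $L$ form a closed linear subspace of $C([0,1]^n)$ containing the constants.
If $f\colon[0,1]^N\to\R$ is stable at depth $L$, then so is
$f\bigl(\psi_1(x_{\pi(1)}),\ldots,\psi_N(x_{\pi(N)})\bigr)$,
for any map $\pi\colon[N]\to[n]$ and any continuous $\psi_j\colon[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
Closedness and the stability of constants follow from the definition.
For a linear combination, place the networks side by side, join them by zero ``inner'' functions, and rescale the ``outer'' functions.
For a substitution, extend the $\psi_j$ continuously to $\R$ and absorb them into the first layer.
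\end{proof}

The next lemma reduces stability of the product to a question about the vertices of the cube.
It is a form of Kolmogorov's device, also used in \cite{Dzh}, of taking many families of step functions whose transition zones do not overlap.

\begin{lemma}\label{l:vertices}
Suppose that for every $\varepsilon>0$ some network of depth $L$ satisfies $\abs{x_1\cdots x_N-F(x,t)}\leq\varepsilon$ for all $x\in\{0,1\}^N$ and $\abs t_\infty\leq C$.
Then $N\leq d_L$.
\end{lemma}

\begin{proof}
Fix $\varepsilon$ and such a network. Its error $B$ on the product over the whole cube is finite, since the ``outer'' functions are bounded on $[-C,1+C]$.
For a positive integer $P$ put
\[
\rho_p(z):=\min\{1,\max\{0,Pz-p\}\},\qquad p=0,\ldots,P-1 .
\]
For $z\in[0,1]$ these $P$ numbers have mean $z$, and at most one of them lies outside $\{0,1\}$.
Take $P^N$ copies of the network, feed the copy $(p_1,\ldots,p_N)$ with the point $(\rho_{p_1}(x_1),\ldots,\rho_{p_N}(x_N))$, and average the outputs.
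The average of the products $\prod_j\rho_{p_j}(x_j)$ is $x_1\cdots x_N$, and the proportion of copies whose input is not a vertex is at most $N/P$.
So the new network has error at most $\varepsilon+BN/P$, which is less than $2\varepsilon$ for large $P$.
\end{proof}

\begin{lemma}\label{l:class}
A continuous function is stable at depth $L$ if and only if its order is at most $d_L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:closure}, every monomial involving at most $d_L$ variables is stable.
The same lemma and the Weierstrass theorem give the ``if'' part.

Conversely, let $f$ be stable. We use the standard anchored decomposition (see, for example, \cite{KSWW})
\[
f=\sum_{S\subset[n]}f_S,\qquad f_S(x):=\sum_{Q\subset S}(-1)^{\abs{S\setminus Q}}f(x^Q),
\]
where $x^Q$ agrees with $x$ on $Q$ and is zero elsewhere.
The function $f_S$ is stable by Lemma~\ref{l:closure}. It depends only on the variables in $S$, and it vanishes when one of them is zero.
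Suppose that $f_S(p)\neq0$ for some point $p$.
Then $f_S(p_1x_1,\ldots,p_nx_n)/f_S(p)$ is stable and equals $\prod_{j\in S}x_j$ at the vertices.
Hence $\abs S\leq d_L$ by Lemma~\ref{l:vertices}.
\end{proof}

We now show that one more layer exponentiates the order.
The new layer computes unreliable bits, and each of them is multiplied by a polynomial that vanishes wherever the bit cannot be trusted.
Multiplying by a factor with zeros at the first few integers is a familiar step in polynomial approximation of the AND function; compare \cite{KLS}.
Here the factor is itself computed from unreliable bits.

\begin{lemma}\label{l:amplify}
We have $d_1\geq k$. If $1\leq d\leq d_L$ is an integer, then $d_{L+1}\geq k+k^2+\ldots+k^d$.
\end{lemma}

\begin{proof}
Since $2C<\frac1k$, there is a continuous $\beta\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1-\frac1k+C]$ and to $1$ on $[1-C,+\infty)$.
Put $N_0:=0$ and $N_r:=k(N_{r-1}+1)=k+\ldots+k^r$, and let $N:=N_d$.
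Take a first layer with one neuron for each non-empty $S\subset[N]$, equal on $[0,1]^N$ to the mean of the $x_j$ with $j\in S$; its ``inner'' functions are continued by constants outside $[0,1]$.
Denote
\[
b_S:=\beta\Bigl(\frac1{\abs S}\sum_{j\in S}x_j+t_S\Bigr),\qquad x_S:=\prod_{j\in S}x_j,\qquad \zeta_S:=\sum_{j\in S}(1-x_j).
\]
Let $x\in\{0,1\}^N$ and $\abs{t_S}\leq C$ for all $S$. Then
\begin{equation}\label{e:bits}
b_S=1\ \text{ if }\ \zeta_S=0,\qquad b_S=0\ \text{ if }\ \zeta_S\geq\abs S/k .
\end{equation}
In particular, $b_{[k]}=x_1\cdots x_k$, so $d_1\geq k$ by Lemma~\ref{l:vertices}.

We claim that for $\abs S\leq N_r$ there is a polynomial $Q_S$ of degree at most $r$ such that $Q_S(b)=x_S$ for all such $x$ and $t$.
For $S=\emptyset$ take $Q_S=1$; this covers $r=0$.
Let $r\geq1$, $S\neq\emptyset$ and $m:=N_{r-1}$. Then
\begin{equation}\label{e:cancel}
x_S=b_S\prod_{p=1}^m\Bigl(1-\frac{\zeta_S}p\Bigr).
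\end{equation}
Indeed, both sides equal $1$ if $\zeta_S=0$.
If $1\leq\zeta_S\leq m$, then the product vanishes.
If $\zeta_S\geq m+1$, then $b_S=0$ by \eqref{e:bits}, because $m+1\geq\abs S/k$.
On the vertices, the product in \eqref{e:cancel} is a linear combination of monomials $x_{S'}$ with $\abs{S'}\leq m$.
By induction, each of these is a polynomial in $b$ of degree at most $r-1$. The claim follows.

The polynomial $Q_{[N]}$ has degree at most $d$, so as a function on $[0,1]^{2^N-1}$ it is stable at depth $L$ by Lemma~\ref{l:class}.
Take a network with error at most $\varepsilon$ on it, absorb $\beta$ into its first layer, and attach it after the layer of means.
The resulting network of depth $L+1$ satisfies the hypothesis of Lemma~\ref{l:vertices}.
\end{proof}

Thus $d_2\geq k^k=2^{k\log k}$ and $d_{L+1}\geq2^{d_L}$, which gives the lower bounds of Theorem~\ref{t:main}.

\section{Proof of Theorem~\ref{t:main}: the upper bound}\label{s:upper}

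Our adversary uses a single kind of move: it makes a neuron forget some of its summands.
We first describe a finite object that records these moves. Four lemmas about it then complete the proof.
Throughout, $s:=k+1\geq\frac1{2C}$.

A \emph{scheme} of depth $L$ with $N\geq1$ inputs consists of disjoint finite \emph{levels} $V_0=[N],V_1,\ldots,V_L$ and, for each \emph{node} $v\in V_l$ with $l\geq1$, a weight function $w_v\colon V_{l-1}\to[0,+\infty)$.
We write $w_v(A)$ for the total weight of a set $A$, and call $w_v(V_{l-1})$ the \emph{mass} of $v$.
An \emph{erasure} at $v$ is an element of
\[
\Acal_v:=\{A\subset V_{l-1}\;:\;w_v(A)\leq1\}.
\]
A \emph{pattern} $\alpha$ is a choice of an erasure $\alpha_v$ at every node.

For $R\subset V_l$ we define a linear space $\Fcal_l(R)$ of real functions of the pattern.
Let $\Fcal_0(V_0)$ consist of the constants, and let $\Fcal_0(R):=\{0\}$ for $R\neq V_0$.
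For $l\geq1$, a function $h$ belongs to $\Fcal_l(R)$ if it depends only on $(\alpha_v)_{v\in R}$ and on the erasures below level $l$, and if for each fixed $(\alpha_v)_{v\in R}$
\[
h\in\Fcal_{l-1}\Bigl(V_{l-1}\setminus\bigcap_{v\in R}\alpha_v\Bigr).
\]
An intersection over the empty index set means the whole level, so $\Fcal_l(\emptyset)=\{0\}$.
By induction on $l$, the space $\Fcal_l(R)$ increases with $R$.
Informally, its elements use only what the nodes of $R$ see along unerased edges, and vanish unless these nodes together see every input.

We call the scheme \emph{$D$-solvable} if
\[
1\in\sum_{R\subset V_L,\ \abs R\leq D}\Fcal_L(R).
\]

\begin{lemma}\label{l:scheme}
If $x_1\cdots x_N$ is stable at depth $L$, then there is a $1$-solvable scheme of depth $L$ with $N$ inputs and all masses at most $s$.
\end{lemma}

\begin{proof}
We build the scheme without reference to any network.
Given $V_{l-1}$, the weight functions $w$ on $V_{l-1}$ of mass at most $s$ produce only finitely many different families $\{A: w(A)\leq1\}$.
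Let $V_l$ contain one node for each of these families, with a weight function that produces it.

Now take any network of depth $L$, with ``inner'' functions $\phi^l_{j,i}$.
We assign a node $\tau(i)\in V_l$ to each neuron $i$ of layer $l$, starting with $\tau(j):=j$ for the inputs.
By \eqref{e:osc}, the weight function
\[
v\mapsto\frac1{2C}\sum_{j:\ \tau(j)=v}\osc\phi^l_{j,i},\qquad v\in V_{l-1},
\]
has mass at most $s$. Let $\tau(i)$ be the node with the same family of erasures.

For a pattern $\alpha$ and $x\in\{0,1\}^N$, put $y^0:=x$ and
\begin{equation}\label{e:run}
y^l_i:=\sum_{j:\ \tau(j)\notin\alpha_{\tau(i)}}\phi^l_{j,i}(y^{l-1}_j)
+\sum_{j:\ \tau(j)\in\alpha_{\tau(i)}}\frac{\sup\phi^l_{j,i}+\inf\phi^l_{j,i}}2 .
\end{equation}
The functions in the second sum have total oscillation at most $2C$, so $y^l_i$ differs from $\Phi^l_i(y^{l-1})$ by at most $C$.
Thus \eqref{e:run} is a run of the network under a translation $t=t(x,\alpha)$ with $\abs t_\infty\leq C$.

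For a function $G(x,\alpha)$ denote
\[
\Delta G(\alpha):=\sum_{x\in\{0,1\}^N}(-1)^{N-x_1-\ldots-x_N}G(x,\alpha).
\]
We claim that $\Delta G\in\Fcal_l(R)$ whenever $G$ is a function of the values $y^l_i$ with $\tau(i)\in R$.
For $l=0$ this holds because $\Delta$ annihilates every function that misses a variable.
For $l\geq1$, the only erasures of level $l$ involved in these values are $(\alpha_v)_{v\in R}$.
Once they are fixed, \eqref{e:run} makes $G$ a function of the $y^{l-1}_j$ with $\tau(j)\notin\bigcap_{v\in R}\alpha_v$, and the claim follows by induction.

Hence the output of the run satisfies $\Delta F\in W:=\sum_{v\in V_L}\Fcal_L(\{v\})$.
Since $\Delta(x_1\cdots x_N)=1$, a network with error $\varepsilon$ on the product gives $\norm{\Delta F-1}\leq2^N\varepsilon$.
The space $W$ is finite-dimensional and does not depend on the network. Letting $\varepsilon\to0$, we get $1\in W$.
\end{proof}

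Schemes of depth one are handled by the classical intersecting family of hyperplanes over a finite field.

\begin{lemma}\label{l:base}
Suppose that a scheme of depth $1$ with $N$ inputs and masses at most $\sigma$, where $\sigma>1$, is $D$-solvable.
Then $N<(2\sigma)^{D+1}$. If $D=1$, then $N<\sigma$.
\end{lemma}

\begin{proof}
Suppose that in some pattern any $D$ or fewer erasures have a common element.
Then all functions in all $\Fcal_1(R)$ with $\abs R\leq D$ vanish at this pattern, so the scheme is not $D$-solvable.

If $N\geq\sigma$, every node can erase its lightest input. This settles the case $D=1$.

If $N\geq(2\sigma)^{D+1}$, take a power of two $q$ with $\sigma\leq q<2\sigma$, and identify a subset of the inputs with $\mathbb F_q^{D+1}\setminus\{0\}$.
A fixed non-zero vector lies in the kernel of a uniformly random linear functional with probability $1/q$.
So for every node $v$ there is a functional whose kernel, with zero removed, has $w_v$-weight at most $\sigma/q\leq1$.
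Let $v$ erase this set. Any $D$ such kernels have a common non-zero vector.
\end{proof}

To remove a level from a deeper scheme, we need a fact from linear algebra.
Call a function on $X_1\times\ldots\times X_r$ \emph{split} if it is a sum $h_1+\ldots+h_r$ in which $h_a$ does not depend on the $a$-th variable.
A \emph{box} is a product $P=P_1\times\ldots\times P_r$ of non-empty sets $P_a\subset X_a$.
The proof below is the Mayer--Vietoris induction known from the topological Helly theorem \cite{Helly}.

\begin{lemma}\label{l:boxes}
Let $r\geq1$, let $X_1,\ldots,X_r$ be finite non-empty sets, and let $\Pcal$ be a family of boxes, any $r$ or fewer of which have a common point.
If a split real function $h$ vanishes on all boxes of $\Pcal$, then its summands $h_a$ can be chosen to vanish on all boxes of $\Pcal$.
\end{lemma}

\begin{proof}
We may assume that $\Pcal$ is non-empty.
For any non-empty family $\Pcal$ of boxes and $J\subset[r]$, put $\Pcal_J:=\bigcup_{P\in\Pcal}\prod_{a\in J}P_a$; the set $\Pcal_\emptyset$ is a single point.
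Consider the cochain complex
\[
\Ccal^q(\Pcal):=\bigoplus_{\abs J=q}\R^{\Pcal_J},\qquad
(\delta c)_J:=\sum_{a\in J}(-1)^{\abs{\{b\in J\,:\,b<a\}}}c_{J\setminus a},
\]
where $c_{J\setminus a}$ is regarded as a function on $\Pcal_J$ by forgetting the $a$-th variable, and $\Ccal^{-1}:=0$.

We claim that its cohomology $H^q(\Pcal)$ is zero if $0\leq q<r$ and any $q+1$ or fewer boxes of $\Pcal$ have a common point.
For $q=0$ this holds because $\Pcal_{\{1\}}$ is non-empty.
For $q\geq1$ we use induction on the number of boxes.
For a single box $P$, the complex is the tensor product of the $r$ two-term complexes $\R\to\R^{P_a}$.
These maps are injective, so the cohomology is concentrated in degree $r$.
Otherwise write $\Pcal=\Pcal'\sqcup\{P\}$, and let $\Pcal'':=\{P'\cap P: P'\in\Pcal'\}$.
This is a smaller family of boxes, any $q$ or fewer of which have a common point, and $\Pcal''_J=\Pcal'_J\cap\{P\}_J$ for every $J$.
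The short exact sequence
\[
0\to\Ccal(\Pcal)\to\Ccal(\Pcal')\oplus\Ccal(\{P\})\to\Ccal(\Pcal'')\to0
\]
gives an exact sequence $H^{q-1}(\Pcal'')\to H^q(\Pcal)\to H^q(\Pcal')\oplus H^q(\{P\})$ whose outer terms vanish. This proves the claim.

Let $X:=X_1\times\ldots\times X_r$.
A splitting of $h$ is, up to signs, a cochain $c\in\Ccal^{r-1}(\{X\})$ with $\delta c=h$.
The restriction of $c$ to $\Pcal$ is a cocycle, so by the claim it equals $\delta e$ for some $e\in\Ccal^{r-2}(\Pcal)$.
Extend $e$ by zero to $\tilde e\in\Ccal^{r-2}(\{X\})$.
Then $c-\delta\tilde e$ is a splitting of $h$ whose restriction to $\Pcal$ is zero.
\end{proof}

The following lemma is the main step. It trades one level for one exponentiation, and so it is a converse to Lemma~\ref{l:amplify}.

\begin{lemma}\label{l:eliminate}
Let $L\geq2$ and $D,\sigma\geq1$ be integers.
Suppose that a scheme of depth $L$ is $D$-solvable, with masses at most $\sigma$ on level $L$ and at most $s$ on level $L-1$.
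Then these two levels can be replaced by one level with masses at most $2s\sigma$, so that the resulting scheme of depth $L-1$ is $2(3D^2\sigma)^D$-solvable.
\end{lemma}

\begin{proof}
Denote $V:=V_{L-2}$, $M:=V_{L-1}$ and $T:=V_L$.
We write $u=(u_i)_{i\in M}$ and $A=(A_a)_{a\in T}$ for the erasures on the two upper levels, so $u_i\subset V$ and $A_a\subset M$.
For $I\subset T$ put $A(I):=\bigcap_{a\in I}A_a$, with $A(\emptyset)=M$.
We regard a function of the pattern as a function of $(A,u)$ with values in the finite-dimensional space of functions of the lower erasures.
For $Y\subset V$, this space has the subspace
\[
\Gcal(Y):=\Fcal_{L-2}(V\setminus Y),
\]
which increases when $Y$ decreases.

\smallskip
\emph{The new level.}
Its set of nodes is $M\sqcup T$, with the following weight functions on $V$:
\[
w'_i:=w_i\quad(i\in M),\qquad w'_a:=2\sum_{i\in M}w_a(i)\,w_i\quad(a\in T).
\]
The masses are at most $2s\sigma$.
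We write $E=(E_c)_{c\in M\sqcup T}$ for the erasures on this level. For $a\in T$ put
\[
B_a:=\{i\in M: w_i(E_a)>1\},\qquad X_a:=\{A_a\in\Acal_a: A_a\supset B_a\}.
\]
Both depend only on $E_a$. Moreover,
\begin{equation}\label{e:markov}
w_a(B_a)\leq\sum_{i\in M}w_a(i)\,w_i(E_a)=\tfrac12w'_a(E_a)\leq\tfrac12 ,
\end{equation}
so $B_a\in X_a$. Let $\Omega$ be the set of all triples $(E,A,u)$ in which $A_a\in X_a$ for every $a\in T$.

\smallskip
\emph{Pieces.}
Let $I\subset T$, $I\subset J\subset M\sqcup T$ and $K\subset M$.
A \emph{piece of type $(I,J,K)$} is a function $p$ on $\Omega$ such that, with $R:=(M\setminus A(I))\cup K$,
\begin{enumerate}
\item[(i)] $p(E,A,u)$ is determined by $(E_c)_{c\in J}$, $(A_a)_{a\in I}$ and $(u_i)_{i\in R}$;
\item[(ii)] $p(E,A,u)\in\Gcal\bigl(\bigcap_{c\in J}E_c\cap\bigcap_{i\in R}u_i\bigr)$.
\end{enumerate}
Put $\lambda:=3D^2\sigma$. We prove by downward induction on $r=D,\ldots,0$ that the constant $1$ on $\Omega$ is a finite sum of pieces with
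\begin{equation}\label{e:stage}
\abs I\leq r,\qquad \abs K<\lambda^{D-r},\qquad \abs J\leq r+\sum_{0\leq e<D-r}\lambda^e .
\end{equation}
For $r=D$ this follows from $D$-solvability, since an element of $\Fcal_L(I)$ is a piece of type $(I,I,\emptyset)$.

Suppose that we have such a sum for some $r\geq1$, and put $\mu:=\lambda^{D-r}$.
Pieces with $\abs I<r$ already satisfy \eqref{e:stage} for $r-1$.
Fix $I$ with $\abs I=r$, and let $h$ be the sum of the pieces whose first index is $I$.
It suffices to rewrite $h$ as a sum of pieces satisfying \eqref{e:stage} for $r-1$. We do so in four steps.

\smallskip
\emph{Step 1: for fixed $E$ and $u$, the function $h$ on $\prod_{a\in I}X_a$ is split.}
Take the difference between two values of $A_a$, successively for every $a\in I$.
This operation annihilates the constant $1$.
It also annihilates every piece whose first index is not $I$, since that index misses an element of $I$.
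So it annihilates $h$.
Keeping one of the two values fixed for every $a$, we obtain a splitting of $h$.

\smallskip
\emph{Step 2: expansion about a base point.}
Put $E^\circ:=\bigcap_{a\in I}E_a$, and define erasures $u^\circ_i\in\Acal_i$ for $i\in M$ by
\[
u^\circ_i:=\begin{cases}E^\circ,&w_i(E^\circ)\leq1,\\ E_i,&w_i(E^\circ)>1.\end{cases}
\]
In the second case $i\in B_a$ for all $a\in I$. Therefore, everywhere on $\Omega$,
\begin{equation}\label{e:bad}
w_i(E^\circ)>1\quad\Longrightarrow\quad i\in A(I).
\end{equation}
For $Q\subset M$, let $u^Q$ agree with $u$ on $Q$ and with $u^\circ$ elsewhere.
For $S\subset M$ and a function $p$ on $\Omega$ put
\[
\partial_Sp(E,A,u):=\sum_{Q\subset S}(-1)^{\abs{S\setminus Q}}p(E,A,u^Q),
\qquad\text{so that}\qquad p=\sum_{S\subset M}\partial_Sp .
\]
Let $p$ be one of the pieces of $h$, of type $(I,J,K)$.
If $\abs{S\cap A(I)}\geq\mu>\abs K$, then $S$ contains an index outside $(M\setminus A(I))\cup K$, and $\partial_Sp(E,A,u)=0$ by (i). Hence
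\begin{equation}\label{e:vanish}
\partial_Sh(E,A,u)=0\quad\text{if}\quad\abs{S\cap A(I)}\geq\mu .
\end{equation}
Since $u^Q$ does not depend on $A$, the function $\partial_Sh$ is also split for fixed $E$ and $u$.

\smallskip
\emph{Step 3: a splitting that respects \eqref{e:vanish}.}
Consider the set of heavy nodes
\[
H:=\Bigl\{i\in M: w_a(i)>\frac1{2r\mu}\text{ for some }a\in I\Bigr\},\qquad\abs H\leq2r^2\mu\sigma .
\]
Fix $S$ and $(E_a)_{a\in I}$. To every $\mu$-element set $Z\subset S\setminus H$ assign the box $\prod_{a\in I}\{A_a\in X_a: A_a\supset Z\}$.
The boxes of any $Z_1,\ldots,Z_r$ have the common point $A_a=B_a\cup Z_1\cup\ldots\cup Z_r$, because by \eqref{e:markov} this set has $w_a$-weight at most $\frac12+\frac12$.

Apply Lemma~\ref{l:boxes} to a basis of the space of split real functions vanishing on these boxes.
Extend the result linearly, and by zero on a complement of this space.
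We obtain linear operators $\Lambda_{S,a}$, $a\in I$, on the real functions on $\prod_{b\in I}X_b$ with two properties:
\begin{itemize}
\item $\sum_{a\in I}\Lambda_{S,a}$ is the identity on the split functions vanishing on the boxes;
\item every function in the image of $\Lambda_{S,a}$ is independent of $A_a$ and vanishes on the boxes.
\end{itemize}
We make this choice once for each $S$ and $(E_b)_{b\in I}$, and apply the operators to vector-valued functions coordinatewise.
A function in the image of $\Lambda_{S,a}$ vanishes whenever $\abs{(S\setminus H)\cap A(I\setminus a)}\geq\mu$.
To see this, choose $Z$ inside that intersection and replace $A_a$ by $B_a\cup Z$.

By Step~2, $h=\sum_S\sum_{a\in I}\Lambda_{S,a}\partial_Sh$.
By linearity, $h$ is the sum of the functions
\[
p_{a,K'}(E,A,u):=\sum_{S:\ S\cap A(I\setminus a)=K'}(\Lambda_{S,a}\partial_Sp)(E,A,u)
\]
over all pieces $p$ of $h$, all $a\in I$ and all $K'\subset M$.
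Such a function is zero unless $\abs{K'\setminus H}<\mu$, so we may assume that
\[
\abs{K'}<\mu+2r^2\mu\sigma\leq\lambda\mu .
\]

\smallskip
\emph{Step 4: if $p$ has type $(I,J,K)$, then $p_{a,K'}$ is a piece of type $(I\setminus a,\,J\cup K,\,K')$.}
Put $R':=(M\setminus A(I\setminus a))\cup K'$. Every $S$ in the last sum is contained in $R'$.
So $p_{a,K'}(E,A,u)$ is a linear combination of the values
\begin{equation}\label{e:values}
p(E,\tilde A,u^Q),\qquad\tilde A\in\prod_{b\in I}X_b,\quad Q\subset R',
\end{equation}
and both the range of summation and the coefficients are determined by $(E_b)_{b\in I}$ and $(A_b)_{b\in I\setminus a}$.
Conditions (i) and (ii) for the value \eqref{e:values} involve $\tilde A$, the sets $E_c$ with $c\in J$, and the sets $u^Q_i$ with $i\in(M\setminus\tilde A(I))\cup K$.
Each of the latter sets is of one of three kinds:
\begin{itemize}
\item it is $u_i$ with $i\in Q\subset R'$;
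\item it is $E^\circ$, which is determined by $(E_c)_{c\in J}$ and contains $\bigcap_{c\in J}E_c$, since $I\subset J$;
\item it is $E_i$ with $w_i(E^\circ)>1$; then $i\in\tilde A(I)$ by \eqref{e:bad}, and so $i\in K$.
\end{itemize}
Therefore, for given $\tilde A$ and $Q$, the value \eqref{e:values} is determined by $(E_c)_{c\in J\cup K}$ and $(u_i)_{i\in R'}$, and it lies in
$\Gcal\bigl(\bigcap_{c\in J\cup K}E_c\cap\bigcap_{i\in R'}u_i\bigr)$.
This proves (i) and (ii) for $p_{a,K'}$.
Since $\abs{K'}<\lambda\mu$ and $\abs{J\cup K}\leq\abs J+\mu-1$, the new piece satisfies \eqref{e:stage} for $r-1$. The induction is complete.

\smallskip
\emph{End of the proof.}
For $r=0$, the constant $1$ is a sum of pieces of types $(\emptyset,J,K)$ with
$\abs{J\cup K}\leq1+\lambda+\ldots+\lambda^D\leq2\lambda^D$.
Substitute $u_i:=E_i$ for all $i\in M$ and $A_a:=B_a$ for all $a\in T$.
Each piece becomes a function of $(E_c)_{c\in J\cup K}$ with values in $\Gcal(\bigcap_{c\in J\cup K}E_c)$.
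This is exactly an element of the space $\Fcal_{L-1}(J\cup K)$ of the new scheme.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{t:main}]
Let $x_1\cdots x_N$ be stable at depth $L$, and take the scheme from Lemma~\ref{l:scheme}.
If $L=1$, then $N<s=k+1$ by Lemma~\ref{l:base}. So $d_1=k$.

Let $L\geq2$. Put $D_1:=6s\geq18$ and $D_{r+1}:=D_r^{5D_r}$.
We claim that $r$ applications of Lemma~\ref{l:eliminate}, where $1\leq r\leq L-1$, give a $D_r$-solvable scheme with masses at most $D_r^2$ on its top level.
For $r=1$ the lemma gives a $6s$-solvable scheme with masses at most $2s^2$.
The lower levels are never changed, so the inductive step follows from
\[
2(3D^4)^D\leq D^{5D}\quad\text{and}\quad 2sD^2\leq D^{10D}\qquad\text{for}\quad D\geq6s .
\]
For $r=L-1$ the scheme has depth $1$, and Lemma~\ref{l:base} gives $N<(2D_{L-1}^2)^{D_{L-1}+1}\leq D_L$.

Denote $z_r:=10D_r\log D_r\geq12$.
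Then $D_{r+1}=2^{z_r/2}$ and $z_{r+1}=5z_r2^{z_r/2}\leq2^{z_r}$.
Also $z_1=60s\log(6s)\leq90k\log(9k)\leq400k\log k$, since $k\geq2$. Hence
\[
d_L\leq D_L\leq z_L\leq\tow_{L-1}(400\,k\log k).
\]
In particular, every $d_L$ is finite. Lemmas~\ref{l:class} and~\ref{l:amplify} give the remaining assertions.
\end{proof}

\section{Proof of Theorem~\ref{t:depth}}\label{s:depth}

Let $L(n,C)$ be the least $L\geq1$ with $d_L\geq n$.
By Theorem~\ref{t:main} and the inequality $400k\log k\leq\tow_3(k)$, we have
$\tow_{L-1}(k)\leq d_L\leq\tow_{L+2}(k)$ for all $L\geq1$.
Since $\log^*\tow_r(k)=r+\log^*k$, it follows that
\[
\log^*n-\log^*k-2\leq L(n,C)\leq\max\{\log^*n-\log^*k+2,\ 1\}.
\]
Moreover, $k\leq\frac1C\leq2k+2\leq\tow_2(k)$, so $0\leq\log^*\frac1C-\log^*k\leq2$.
This gives the stated estimate for $L(n,C)$.

To prove (a), take a continuous partition of unity $\theta_1,\ldots,\theta_P$ on $[0,1]^n$ with non-empty supports of diameter at most $\gamma$, and choose a point $x^p$ in the support of $\theta_p$.
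Since $d_L\geq n$, there are networks $F_p$ of depth $L$ with errors at most $(P\lceil1/\gamma\rceil)^{-1}$ on $\theta_p$.
Place them side by side; this fixes the layers.
Given $f$, choose the ``outer'' functions so that the output is
\[
f(0)+\sum_{p=1}^P\bigl(f(x^p)-f(0)\bigr)F_p .
\]
As $\abs{f(x^p)-f(0)}\leq\lceil1/\gamma\rceil\,\omega_f(\gamma)$, this output is within $\omega_f(\gamma)$ of $\sum_pf(x^p)\theta_p$.
The latter sum is within $\omega_f(\gamma)$ of $f$.

To prove (b), let $\kappa$ be the infimum of the errors of networks of depth $L$ on the product of $d_L+1$ variables.
It is positive by the definition of $d_L$.
Since $n\geq d_L+1$, it remains to set the other variables equal to $1$. \qed

\section{Discussion of the results}\label{s:discuss}

We begin with one hidden layer, the setting of Theorem~\ref{t:dzh}.
For $n>1$, it is universal exactly when $C<\frac1{2n}$ (for $C\geq\frac14$ see below).
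In the units of \cite{Dzh}, it is therefore necessary and sufficient to give the inner sums a range of some length greater than $2nC$, whatever the required accuracy.
The price is a much larger width.
A single ``outer'' function is available in Theorem~\ref{t:depth}(a) as well: after shifting the $i$-th neuron of the last layer by $2i$, the $g_i$ are used on disjoint segments and can be merged.

For a fixed depth $L\geq2$, Theorem~\ref{t:main} determines up to a constant factor the largest translation compatible with universality as $n\to\infty$.
It is of order $\log\log n/\log n$ for two hidden layers, of order $\log\log\log n/\log\log n$ for three, and so on.

The tower growth depends on cancellation, and thus on the same corrupted value being read by many neurons.
Suppose instead that each hidden neuron feeds at most one neuron of the next layer, as in a formula.
Call a neuron \emph{blind} to $x_j$ if the translations in its subtree can be chosen, depending on $x$, so that its value does not depend on $x_j$.
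This is so if its children that are not blind to $x_j$ contribute total oscillation at most $2C$.
By \eqref{e:osc} and induction, a neuron of layer $l$ is blind to all but at most $(2C)^{-l}$ variables.
If $n>(2C)^{-L}$, the adversary can make every summand of the output miss a variable, and then $\Delta F=0$.
So formulas need depth at least $\log n/\log\frac1{2C}$ for the product $x_1\cdots x_n$.

Approximation cannot be replaced by exact representation, even with unlimited range.
Indeed, the values of $\Phi^L_i(y^{L-1})$ over all inputs and translations form a segment.
If $F(x,t)$ does not depend on $t$, then $g_i$ is constant near each point of this segment, and hence $F$ is constant.
This rules out the exact version of Theorem~\ref{t:dzh} asked about in \cite{Dzh}, as long as the ``outer'' function does not depend on $t$.

The assumption $C<\frac14$ excludes only a degenerate case.
Lemmas~\ref{l:class} and~\ref{l:scheme} hold for all $C>0$, and for $C\geq\frac14$ the masses are at most $2$.
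Take two inputs of different colours. Let every node erase the lighter colour class of the previous level and inherit the other colour.
Every function in every $\Fcal_L(\{v\})$ vanishes at this pattern, so only functions of order at most $1$ can be stable.
Note also that Section~\ref{s:upper} never uses continuity, so discontinuous ``inner'' and ``outer'' functions obey the same upper bounds.

Finally, we mention related lines of work.
Computation with unreliable components goes back to von Neumann \cite{vN}.
There the faults are random and the fan-in is bounded, and noise increases the depth by a constant factor; see \cite{Pippenger,ES} for lower bounds.
Random noise in analogue computation is studied in \cite{MO}.
The robust polynomials of \cite{BNRW,Sherstov} withstand worst-case perturbations of their inputs, but their intermediate values are not attacked.
Depth separations such as \cite{EldanShamir} show that a shallower network must be exponentially wide.
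In Theorem~\ref{t:main}, the product of $d_L+1$ variables is stable at depth $L+1$ and is out of reach at depth $L$ for every width.

\section{Conclusion and further research}\label{s:concl}

When the hidden layers are confined to the unit cube and exposed to unknown bounded translations, the depth needed for a function is decided by its order alone.
Each layer exponentiates the attainable order (Lemma~\ref{l:amplify}), and the resulting tower cannot be essentially exceeded (Lemma~\ref{l:eliminate}).
For fixed $C<\frac14$, the one hidden layer of KART is thereby replaced by $\log^*n+O(1)$ layers.

Three questions remain open.
First, the constant $\kappa$ in Theorem~\ref{t:depth}(b) comes from a finite-dimensional closedness argument and may be very small.
Does the depth have to grow with $n$ if one asks only for error $\frac13$ on $x_1\cdots x_n$?
Second, we require a layer to take values in the unit cube at all arguments.
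Does the upper bound survive if this is required only at the arguments that occur for some input and some translation?
Third, our networks are very wide, and we do not know the optimal trade-off between width, depth and error.

\begin{thebibliography}{99}

\bibitem{Morris} S.~A. Morris, \emph{Hilbert 13: Are there any genuine continuous multivariate real-valued functions?}, Bull. Amer. Math. Soc. \textbf{58} (2021), 107--118.

\bibitem{Kolmogorov56} A.~N. Kolmogorov, \emph{On the representation of continuous functions of several variables by superpositions of continuous functions of a smaller number of variables}, Dokl. Akad. Nauk SSSR \textbf{108} (1956), 179--182.

\bibitem{Arnold57} V.~I. Arnold, \emph{On functions of three variables}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 679--681.

\bibitem{Kolmogorov57} A.~N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 953--956.

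\bibitem{HechtNielsen} R. Hecht-Nielsen, \emph{Kolmogorov's mapping neural network existence theorem}, Proc. IEEE First International Conference on Neural Networks, vol.~3, 1987.

\bibitem{GirosiPoggio} F. Girosi and T. Poggio, \emph{Representation properties of networks: Kolmogorov's theorem is irrelevant}, Neural Comput. \textbf{1} (1989), 465--469.

\bibitem{Kurkova} V. K\r{u}rkov\'a, \emph{Kolmogorov's theorem is relevant}, Neural Comput. \textbf{3} (1991), 617--622.

\bibitem{KAN} Z. Liu et al., \emph{KAN: Kolmogorov--Arnold Networks}, International Conference on Learning Representations, 2025. arXiv:2404.19756.

\bibitem{DF} S.~V. Dzhenzher and M.~H. Freedman, \emph{Kolmogorov--Arnold stability}, Adv. Theor. Math. Phys. \textbf{29} (2025), 2285--2303. arXiv:2504.05255.

\bibitem{Dzh-disc} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability for discontinuous functions}, 2026. arXiv:2609.07240.

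\bibitem{Dzh} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold against bounded translations}, 2026. arXiv:2608.30710.

\bibitem{Dzh-random} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability under random translations}, 2026. arXiv:2612.34238.

\bibitem{KSWW} F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski and H. Wo\'zniakowski, \emph{On decompositions of multivariate functions}, Math. Comp. \textbf{79} (2010), 953--966.

\bibitem{KLS} J. Kahn, N. Linial and A. Samorodnitsky, \emph{Inclusion-exclusion: exact and approximate}, Combinatorica \textbf{16} (1996), 465--477.

\bibitem{Helly} E. Helly, \emph{\"Uber Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten}, Monatsh. Math. Phys. \textbf{37} (1930), 281--302.

\bibitem{vN} J. von Neumann, \emph{Probabilistic logics and the synthesis of reliable organisms from unreliable components}, Automata Studies, Princeton University Press, 1956, 43--98.

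\bibitem{Pippenger} N. Pippenger, \emph{Reliable computation by formulas in the presence of noise}, IEEE Trans. Inform. Theory \textbf{34} (1988), 194--197.

\bibitem{ES} W.~S. Evans and L.~J. Schulman, \emph{Signal propagation and noisy circuits}, IEEE Trans. Inform. Theory \textbf{45} (1999), 2367--2373.

\bibitem{MO} W. Maass and P. Orponen, \emph{On the effect of analog noise in discrete-time analog computations}, Neural Comput. \textbf{10} (1998), 1071--1095.

\bibitem{BNRW} H. Buhrman, I. Newman, H. R\"ohrig and R. de Wolf, \emph{Robust polynomials and quantum algorithms}, Theory Comput. Syst. \textbf{40} (2007), 379--395.

\bibitem{Sherstov} A.~A. Sherstov, \emph{Making polynomials robust to noise}, Theory Comput. \textbf{9} (2013), 593--615.

\bibitem{EldanShamir} R. Eldan and O. Shamir, \emph{The power of depth for feedforward neural networks}, Conference on Learning Theory, 2016. arXiv:1512.03965.

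\end{thebibliography}

\end{document}
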